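# Learning the Noise: Sharp limits on what the Generator Matching loss certifies

Claude

*Autonomous unpublished manuscript*

## Abstract

Generator Matching allows the diffusion coefficient of a generative SDE to be learned by regression under the target probability path. We determine how much a small regression loss then says about the samples, for targets on $\mathbb R^d$ with unit diffusion coefficient. Suppose every eigenvalue $x$ of the learned coefficient satisfies $x-1-\log x\le\rho$, for a fixed and arbitrarily small $\rho>0$. We construct smooth models that equal the target outside a set of probability $e^{-(\rho-o(1))d}$ at every time, yet approximate an SDE with any other prescribed smooth drift of linear growth. Conversely, if the target has a one-sided Lipschitz drift and semiconvex log-densities, we bound the Wasserstein error by an exponential moment of the coefficient error. The constant depends on the target only through these two conditions, and not on the model. For a Brownian target and driftless models the bounds match: the loss needed to certify the sampler is $e^{-\rho d+o(d)}$. For the same target, Euler sampling with $N$ steps amplifies the loss by a worst-case factor of order $N$, for $N$ ranging from logarithmic to exponential in $d$.

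## 1 Introduction

Diffusion models are trained on noised data and then run on their own outputs. When the noise level is fixed, Girsanov's theorem shows that this change of distribution is harmless. The KL divergence from the data to the samples is at most half the mean squared drift error, in any dimension and however irregular the network is (Song et al., 2021; Chen et al., 2023).

Generator Matching (GM; Holderrieth et al., 2025) extends regression training to general Markov generators. One new possibility it identifies is to learn a state-dependent diffusion coefficient, possibly with no drift at all ("pure diffusion"). Proposition 2 of that paper shows that the tractable conditional loss has the same gradients as the GM loss, which vanishes at the correct generator. It does not address what happens when the loss is small but positive. Girsanov's theorem cannot answer this, since changing the diffusion coefficient makes the path laws singular.

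We ask how far the GM guarantee can be strengthened to cover a small positive loss. A stability theorem does hold, but its constant must be exponential in the dimension, and we find the exponent. Our contributions, all for targets with unit diffusion coefficient, are:

1. **A stability theorem:** Under two one-sided bounds on the target, an exponential moment of the coefficient error controls the Wasserstein error. No Lipschitz or ellipticity constant of the model enters (Theorem 1).
2. **Hidden generators:** Any fixed tolerance in the learned variances lets a model hide a different SDE in an exponentially rare set (Theorem 2). A model can have exponentially small loss on one data distribution and generate another (Corollary 2).
3. **The exact exponent:** For pure diffusion models of a Brownian target, the two results match (Corollary 3).
4. **Finite sampling budgets:** For that target, an explicit model with loss $O(1/N)$ makes the $N$-step Euler sampler fail in high dimension. This order is optimal (Theorem 3).

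## 2 Generator Matching with a learned diffusion coefficient

A **model** is a pair $(\hat u,a)$, describing the SDE
$$dX_t=\hat u_t(X_t)\,dt+a_t(X_t)^{1/2}dW_t,\qquad X_0\sim\mathcal N(0,I),\qquad 0\le t\le1 .$$
It is **regular** if both coefficients are smooth, $\hat u$ has at most linear growth, and $a$ is symmetric with bounded spatial gradient and eigenvalues in a compact subset of $(0,\infty)$. These conditions are qualitative, and their constants appear in none of our bounds. We write $q_t$ for the marginals of the model.

The **target** is a regular model $(u,I)$ with marginals $p_t$. The **Brownian target** has $u=0$ and $p_t=\mathcal N(0,(1+t)I)$. With squared error as the Bregman divergence, the GM loss is
$$L_{\rm gm}=\int_0^1\mathbb E_{x\sim p_t}\big[\,|\hat u_t(x)-u_t(x)|^2+\|a_t(x)-I\|_F^2\,\big]\,dt .$$
If $a\equiv I$, then $\mathrm{KL}(p_1\|q_1)\le L_{\rm gm}/2$.

**Accuracy of the variances.** Define
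$$s(x)=x-1-\log x,\qquad S(a)=\operatorname{tr}a-d-\log\det a .$$
Thus $S(a)$ is the sum of $s$ over the eigenvalues of $a$. We identify diagonal matrices with vectors. We will use that $s\ge0$ and
$$s(x)+s(1/x)=(x-1)^2/x .\tag{1}$$
For $\rho>0$, let $\lambda<1<\Lambda$ be the solutions of $s(x)=\rho$. A model is **$\rho$-accurate** if all eigenvalues of $a_t(x)$ lie in $[\lambda,\Lambda]$ for all $t,x$. A small tolerance $1\pm\delta$ corresponds to $\rho\approx\delta^2/2$.

## 3 What the loss certifies

We first bound the sampling error using only expectations under the target path.

**Theorem 1 (Stability).** *Suppose there are $\ell,\kappa\ge0$ such that, for all $t,x,y$,*
$$\langle u_t(x)-u_t(y),x-y\rangle\le\ell|x-y|^2,\qquad \nabla^2\log p_t(x)\succeq-\kappa I .$$
*Put $K=2\ell+\kappa/2$. Then for every regular model and every $\eta>0$,*
$$W_2^2(q_1,p_1)\le e^{K+1/\eta}\int_0^1\log\mathbb E_{p_t}\exp\!\big(S(a_t)+\eta|\hat u_t-u_t|^2\big)\,dt .\tag{2}$$
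*If $\hat u=u$, both terms containing $\eta$ can be dropped.*

The proof is in Appendix B.1. Differentiating $W_2^2(q_t,p_t)$ produces the coefficient error under $q_t$, which training does not control. The Monge–Ampère equation supplies a further term $-\mathrm{KL}(q_t\|p_t)$, and this term pays for replacing $q_t$ by $p_t$.

The condition on $\log p_t$ holds with $\kappa=\sigma^{-2}$ for any mixture of Gaussians with a common covariance $\sigma_t^2I\succeq\sigma^2I$. The constant $\ell$ depends on the data and can grow with $d$. The Brownian target has $K=1/2$.

**Corollary 1.** *Under the assumptions of Theorem 1, let the model be $\rho$-accurate. If $\hat u=u$, then*
$$W_2^2(q_1,p_1)\le\lambda^{-1}e^{K+\rho d}\,L_{\rm gm}.$$
*If instead $|\hat u-u|^2\le Bd$ everywhere, the bound holds with an extra factor $e^{(B+1)\sqrt d}$.*

For $\hat u=u$, variances within $1\pm O(d^{-1/2})$ therefore cost only a constant factor. A fixed tolerance costs $e^{\rho d}$. We show next that this cost is real.

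## 4 Hiding a generator in a rare set

**Theorem 2 (Hidden generators).** *For $\rho>0$ and $\gamma\in(0,1)$ there is $C=C(\rho,\gamma)$ with the following property. Let $d\ge2$ and let $(u,I)$ be any target. Let $(\tilde u,b)$ be any regular model in which $b$ is constant and diagonal, with $s(b_i)\le\gamma\rho$ for all $i$. Then there are regular $\rho$-accurate models $(u^n,a^n)$, with $a^n$ diagonal and independent of time, and closed sets $E_n$, such that:*

1. ***Agreement:*** *$(u^n,a^n)=(u,I)$ outside $E_n$, and $|u^n-u|\le C|\tilde u-u|$ everywhere.*
2. ***Rarity:*** *$p_t(E_n)\le C\exp\big(\gamma S(b)-\gamma^2\rho d\big)$ for every $t\in[0,1]$.*
3. ***Output:*** *As $n\to\infty$, the path law of $(u^n,a^n)$ converges weakly to that of $(\tilde u,b)$, and the final marginals converge in $W_2$.*

The statement does not depend on the choice of loss. Every Bregman divergence between the model and the target vanishes outside $E_n$, and the bound on $p_t(E_n)$ survives any reweighting of time. The coefficients are diagonal, as in the factorized construction of Holderrieth et al. (2025, Proposition 4).

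**The construction.** We use a rapidly oscillating periodic coefficient. Training averages over a period according to volume. The sampler averages according to the invariant density of its own dynamics. The next proposition makes these two averages very different.

**Proposition 1 (Periodic cell).** *Let $\rho,\gamma,d,b$ be as in Theorem 2. On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ there are smooth functions $\alpha:\mathbb T^d\to(\lambda,\Lambda)^d$, $m>0$ and $0\le g\le C$, and a closed set $E$, such that*
$$\sum_i\partial_i^2(\alpha_im)=0,\qquad \int m=1,\qquad\int\alpha m=b,\qquad\int gm=1 .$$
*Outside $E$ we have $\alpha=\mathbf 1$ and $g=0$. Moreover $|E|\le C\exp(\gamma S(b)-\gamma^2\rho d)$, where $C=C(\rho,\gamma)$.*

The models of Theorem 2 are, for large $n$,
$$a^n(x)=\operatorname{diag}\alpha(nx),\qquad u^n_t(x)=u_t(x)+g(nx)\big(\tilde u_t(x)-u_t(x)\big).\tag{3}$$

The difficulty is that $\alpha$ must equal $\mathbf 1$ exactly outside $E$. No surrounding region of modified dynamics is available to guide the process into $E$. We build $(\alpha m,m)$ from nested layers and choose the layers using a function close to $e^{\gamma S}$. Although this function is convex in $\alpha$, it has a strictly concave layering direction throughout the relevant range when $\gamma<1$. Appendices B.2–B.4 give the proofs.

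## 5 Consequences for Generator Matching

### 5.1 Fitting one distribution and generating another

Fix $\sigma\in(0,1)$ and let $\sigma_t=1-(1-\sigma)t$. The conditional path $\mathcal N(tz,\sigma_t^2I)$ is generated by unit noise together with the drift $k_tx+(1-tk_t)z$, where $k_t=\dot\sigma_t/\sigma_t-1/(2\sigma_t^2)$. For a data distribution $\nu$ on $[-1,1]^d$, the marginal generator of GM therefore has drift
$$u^\nu_t(x)=k_tx+(1-tk_t)\,\mathbb E_\nu[z\mid X_t=x].$$
The model $(u^\nu,I)$ is regular and outputs $\nu*\mathcal N(0,\sigma^2I)$.

**Corollary 2.** *Let $d\ge2$, let $\nu,\tilde\nu$ be distributions on $[-1,1]^d$, and let $\rho,\varepsilon>0$ and $\gamma\in(0,1)$. There is a regular $\rho$-accurate model whose loss for the target $(u^\nu,I)$ and whose output satisfy*
$$L_{\rm gm}\le C(\rho,\gamma,\sigma)\,d\,e^{-\gamma^2\rho d},\qquad W_2\big(q_1,\ \tilde\nu*\mathcal N(0,\sigma^2I)\big)\le\varepsilon .$$

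If the same drift is run with $a\equiv I$, Girsanov's bound puts the output exponentially close to the correct law. The failure is thus caused by the small variation allowed in the noise.

### 5.2 The exact exponent for pure diffusion

**Corollary 3.** *Fix $\rho>0$ and take the Brownian target. Let $\varepsilon_d$ be the infimum of $L_{\rm gm}$ over regular, driftless, $\rho$-accurate models with $W_2(q_1,p_1)\ge1$. Then*
$$\lim_{d\to\infty}\frac1d\log\varepsilon_d=-\rho .$$
*This rate is attained by diagonal, time-independent models with $W_2(q_1,p_1)\to\infty$ and $\mathrm{TV}(q_1,p_1)\to1$. Furthermore, (2) becomes false if $S$ is replaced by $cS$ for any fixed $c\in(0,1)$, even with an extra factor $e^{o(d)}$.*

Both corollaries are proved in Appendix B.5.

### 5.3 Euler sampling

The models of Theorem 2 vary on scales that a practical sampler will not resolve. We now show that amplification also occurs with few steps. Take the Brownian target, for which Euler's method is exact, and consider
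$$X_{k+1}=X_k+N^{-1/2}a_k(X_k)^{1/2}\xi_k,\qquad 0\le k<N,$$
with $X_0,\xi_0,\xi_1,\dots$ independent standard Gaussians. Let $q^N$ be the law of $X_N$, and let
$$L^N_{\rm gm}=\frac1N\sum_{k<N}\mathbb E_{p_{k/N}}\|a_k-I\|_F^2 .$$

**Theorem 3 (Amplification by the number of steps).**

*(a) If $a_k\succeq\lambda I$ for all $k$, then $\mathrm{TV}(q^N,p_1)^2\le NL^N_{\rm gm}/(4\lambda)$.*

*(b) There is an absolute constant $c>0$, and for each $\eta\in(0,1)$ a constant $C_\eta$, such that the following holds. Let $\delta\in(0,1]$, $R=\delta^2d\ge C_\eta$ and $\log_2R\le N\le e^{cR}$. Then there are smooth diagonal $a_k$ with entries in $[1,1+\delta]$ such that*
$$L^N_{\rm gm}\le C_\eta/N,\qquad \mathrm{TV}(q^N,p_1)\ge1-\eta .$$

Part (a) is the usual chain rule bound on the path KL divergence. Part (b) shows that its factor $N$ is necessary even for the final marginal. The first step slightly biases the statistic $\sum_i\sin(\sqrt N x_i)$. Later steps deviate from the target only when they detect this bias, and they reinforce it. The proof is in Appendix B.6.

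## 6 Related Work

**Guarantees for generative models.** The bounds of Song et al. (2021) and Chen et al. (2023) keep the noise level fixed. Learned variances in discrete time go back at least to Nichol & Dhariwal (2021), and Akhtar et al. (2026) study how covariance matching affects the path KL divergence. Zhou (2026) shows that small score errors are compatible with diverging moments of Euler samplers, through perturbations in the tails. Theorem 2 concerns the exact SDE and changes the bulk of the output, which cannot happen with fixed nondegenerate noise. The feedback in Theorem 3 is related to compounding errors in imitation learning (Ross & Bagnell, 2010).

**Stability in the diffusion coefficient.** The closest estimates require quantitative regularity of the perturbed coefficient. Bogachev et al. (2016) use derivatives of the coefficient error. Galeati & Ling (2022) use unweighted $L^q_tL^p_x$ errors with $2/q+d/p<1$, and their constants depend on $d$ and on Sobolev norms of both coefficients. Fathi & Mikulincer (2020) compare invariant measures through an $L^2$ error under one of them. They assume Lipschitz bounds on the other process, or Sobolev-type bounds together with a bound on the density ratio. Theorem 1 needs no such bounds on the model, but it is restricted to targets with constant noise.

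Differentiating $W_2$ along two Fokker–Planck equations follows Bolley et al. (2012) and Alfonsi et al. (2015). Pairing the Monge–Ampère equation with a trace–determinant inequality is the idea behind the Aleksandrov–Krylov estimates (Krylov, 1980) and the inequality of Serre (2018).

**Laminates and homogenization.** Nested layering is a standard tool of convex integration (Müller & Šverák, 2003; Astala et al., 2008). Chen et al. (2026) use Hessian laminates for counterexamples to maximum estimates for non-divergence equations. Choosing a martingale through a special function follows the approach of Burkholder (1984). Our averaging step is classical homogenization (Bensoussan et al., 1978). To our knowledge, the new elements are exact agreement with the Laplacian outside the exceptional set, the sharp exponential rate for its volume, and inequality (2).

## 7 Discussion

Learning the diffusion coefficient changes what a small loss means. For fixed noise, the loss controls the output in every dimension. For $\rho$-accurate learned noise, the worst-case amplification is $e^{\rho d+o(d)}$ already for a Brownian target. Theorem 1 suggests two remedies: keep $S(a)$ uniformly bounded, or control its exponential moment. The second may be hard to verify from samples, since rare sets can dominate that moment.

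Our lower bounds concern what the loss can certify. We do not claim that gradient descent finds these models, and we do not bound the network size needed for Theorem 2. Extending Theorem 1 to targets with state-dependent noise remains open.

## A Standard facts

A regular model has a unique nonexplosive solution with all moments finite, and its martingale problem is well posed. We also use the following results.

**(F1) Densities.** For a regular model, $q_t(x)$ is smooth and positive on $(0,1)\times\mathbb R^d$, and $\int_0^\tau\!\int|\nabla q_t|^2/q_t\,dx\,dt<\infty$ for $\tau<1$. The last bound holds for bounded, Lipschitz, uniformly elliptic diffusion matrices, given finite initial entropy, bounded second moments and a drift in $L^2(q_t\,dx\,dt)$ (Bogachev et al., 2015, Chapters 6–8).

**(F2) Monge–Ampère equation.** Let $q,p$ be positive densities with finite second moments. The optimal map from $q$ to $p$ is $\nabla\varphi$ for a convex $\varphi:\mathbb R^d\to\mathbb R$. The distributional Hessian $D^2\varphi$ is a positive semidefinite measure. The density $H$ of its absolutely continuous part satisfies $q(x)=p(\nabla\varphi(x))\det H(x)$ almost everywhere (McCann, 1997).

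**(F3) Derivative of $W_2$.** Let $q_t,p_t$ be weakly continuous curves of densities with finite second moments. Suppose they solve continuity equations with locally Lipschitz velocities $v^q,v^p$ of finite kinetic energy. Then $W_2^2(q_t,p_t)$ is absolutely continuous, with derivative
$$2\,\mathbb E_{q_t}\big\langle x-\nabla\varphi_t(x),\ v_t^q(x)-v_t^p(\nabla\varphi_t(x))\big\rangle$$
for almost every $t$ (Villani, 2009, Theorem 23.9).

## B Proofs

### B.1 Proof of Theorem 1 and Corollary 1

By (F1), fact (F3) applies on $[0,\tau]$, for each $\tau<1$, with
$$v^q=\hat u-\frac{\operatorname{div}(aq)}{2q},\qquad v^p=u-\tfrac12\nabla\log p .$$
Fix a time at which the derivative formula holds and omit it from the notation. Write $y=\nabla\varphi(x)$ and $w=W_2^2(q,p)=\mathbb E_q|x-y|^2$. Then
$$w'=2\,\mathbb E_q\langle x-y,\hat u(x)-u(y)\rangle-\int\langle x-y,\operatorname{div}(aq)\rangle\,dx+\mathbb E_q\langle x-y,\nabla\log p(y)\rangle .\tag{4}$$

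**Drift.** The first term is at most $(2\ell+1/\eta)w+\eta\,\mathbb E_q|\hat u-u|^2$.

**Integration by parts.** Take smooth compactly supported cutoffs $\chi_r\uparrow1$ with $|\nabla\chi_r|\le2/r$. Since $\nabla\varphi$ has locally bounded variation,
$$-\int\chi_r\langle x-y,\operatorname{div}(aq)\rangle\,dx=\int\chi_r\,q\;a:(I\,dx-D^2\varphi)+\mathbb E_q\langle x-y,a\nabla\chi_r\rangle .$$
The last term is $O(1/r)$. The singular part of $D^2\varphi$ contributes a nonpositive amount. By (F1) and Cauchy–Schwarz, dominated convergence applies on the left. Monotone convergence applies to $a:H\ge0$. Hence $a:H$ is $q$-integrable, and the second term of (4) is at most $\mathbb E_q[\operatorname{tr}a-a:H]$.

**A pointwise bound.** Since $S(a^{1/2}Ha^{1/2})\ge0$, we have $a:H\ge d+\log\det a+\log\det H$. By (F2),
$$\operatorname{tr}a-a:H\le S(a)-\log q(x)+\log p(y).$$
The Hessian assumption gives
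$$\langle x-y,\nabla\log p(y)\rangle\le\log p(x)-\log p(y)+\tfrac\kappa2|x-y|^2 .$$
When we add these inequalities, $\log p(y)$ cancels. With $G=S(a)+\eta|\hat u-u|^2$, Jensen's inequality gives
$$w'\le(K+1/\eta)w+\mathbb E_q\log\frac{p\,e^G}{q}\le(K+1/\eta)w+\log\mathbb E_p e^G .$$
Now apply Grönwall's inequality with $w(0)=0$ and let $\tau\uparrow1$. This proves (2). If $\hat u=u$, let $\eta\to\infty$.

For Corollary 1, note that $0\le G\le G_*$ implies $\log\mathbb Ee^G\le\mathbb E[e^G-1]\le e^{G_*}\mathbb EG$. A $\rho$-accurate model has $S(a)\le\rho d$, and $S(a)\le\|a-I\|_F^2/\lambda$ by (1). This gives the first claim. For the second, take $\eta=d^{-1/2}$ and $G_*=\rho d+B\sqrt d$. ∎

### B.2 Splitting trees

Put $O=(\lambda,\Lambda)$ and $J=\{x:s(x)\le\gamma\rho\}$. Consider the open convex cone
$$\mathcal K=\{(A,m)\in\mathbb R^d\times(0,\infty):A/m\in O^d\}.$$
A point $(A,m)$ is **exact** if $A=m\mathbf 1$.

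A **split** of $Y\in\mathcal K$ is a representation $Y=\pi Y'+(1-\pi)Y''$, with $0<\pi<1$ and $Y',Y''\in\mathcal K$, such that the $A$-parts of $Y'$ and $Y''$ agree in at least one coordinate. A **tree** is obtained from a root by finitely many successive splits, possibly none. Its leaves carry the product weights, and their weighted mean is the root.

Let $V(a)\in[0,1]$ be the infimum, over trees rooted at $(a,1)$, of the total weight of the inexact leaves. Trees can be rescaled and joined. So a split of $(a,1)$ into positive multiples of $(a',1)$ and $(a'',1)$ gives
$$V(a)\le\pi V(a')+(1-\pi)V(a'').\tag{5}$$
Also $V(\mathbf 1)=0$.

**Lemma 1.** *For every $d$ and every $b\in J^d$, we have $V(b)\le C(\rho,\gamma)\exp(\gamma S(b)-\gamma^2\rho d)$.*

*Proof.* The constants $C_1,\dots,C_4$, $r$ and $\pi_0$ below depend only on $\rho$ and $\gamma$.

**A barrier.** For $0\le z<1$ and $x\in O$, set
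$$\psi(z)=\gamma z+\frac{(z-\gamma)_+^3}{1-z},\qquad f(x)=\rho\,\psi\big(s(x)/\rho\big).$$
Then $\psi$ is convex and increasing, $f\in C^2(O)$, and $f''>0$. On $J$ we have $f=\gamma s$. Outside $J$ we have $f>\gamma^2\rho$, and $f\to\infty$ at both ends of $O$. For $x\ne1$,
$$\frac{ff''}{f'^2}=\frac{\psi\psi''}{\psi'^2}+\frac{\rho\psi}{\psi'}\cdot\frac1{(x-1)^2}.$$
The first ratio is continuous on $[0,1)$ and tends to $2$ at $1$. Convexity of $\psi$ gives $\rho\psi/\psi'\le s(x)$, so the second term is at most $1/\lambda$ by (1). Thus
$$ff''\le C_1f'^2\quad\text{on }O.\tag{6}$$
Define
$$F(a)=\sum_jf(a_j),\qquad T=\gamma^2\rho d,\qquad C_2=\rho+\frac{2C_1\Lambda^2}{1-\gamma}.$$

**Case 1: $C_2\le F(a)\le T$.** Some index $i$ has $f(a_i)\le\gamma^2\rho$, so $a_i\in J$. By (6),
$$Q:=\sum_{j\ne i}\frac{f'(a_j)^2}{f''(a_j)}\ge\frac{F(a)-\rho}{C_1}\ge\frac{2\Lambda^2}{1-\gamma}.$$
Let $\tau=1+a_if'(a_i)=1+\gamma(a_i-1)\in(0,\Lambda)$. Define $w\in\mathbb R^d$ by
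$$w_i=a_i,\qquad w_j=-\frac{\tau f'(a_j)}{Qf''(a_j)}\quad(j\ne i).$$
Then
$$\nabla F(a)\cdot w=-1,\qquad \sum_jf''(a_j)w_j^2=\gamma+\frac{\tau^2}Q\le\frac{1+\gamma}2 .$$
The $i$-th coordinate of $a-w$ vanishes. So for small $t$, the points $(a,1)\pm t(a-w,1)$ form a split with equal weights. They are multiples of $(a(\pm t),1)$, where $a(t)=a-\frac t{1+t}w$. Since $\dot a(0)=-w$ and $\ddot a(0)=2w$,
$$e^{-F(a)}\frac{d^2}{dt^2}\Big|_{t=0}e^{F(a(t))}=(\nabla F\cdot w)^2+2\nabla F\cdot w+\sum_jf''(a_j)w_j^2\le-\frac{1-\gamma}2 .$$
For small $t>0$, the split therefore strictly lowers the average of $e^F$.

The same displacement $\pm t(a-w,1)$ is a split at every nearby base point, and it still lowers the average there. The set $\{C_2\le F\le T\}$ is compact in $O^d$. Hence there is $\epsilon>0$, possibly depending on $d$, such that each of its points has a split lowering the average of $e^F$ by at least $\epsilon$.

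**Case 2: $F(a)\le C_2$.** The interval $\{f\le C_2\}$ is compact in $O$. Choose $r>1$ such that $1-1/r<\lambda$ and the dilation of this interval by $r$ about $1$ stays in $O$. Since $f(1)=f'(1)=0<f''(1)$, we have $f(1+r(x-1))\le C_3f(x)$ on the interval. So $a'=\mathbf 1+r(a-\mathbf 1)$ satisfies $F(a')\le C_2C_3$.

Put $\pi=(1-1/r)/a_1$. Then $\pi_0\le\pi<1$, where $\pi_0=(1-1/r)/\Lambda$, and
$$(a,1)=\pi\,a_1(\mathbf 1,1)+(1-\pi)\frac{(a',1)}{r(1-\pi)} .$$
The first child and the parent both have first coordinate $a_1$, so the second child does too. This is therefore a split, and its first child is exact. By (5),
$$V(a)\le(1-\pi_0)V(a').\tag{7}$$

**Comparison.** Let $C_4=e^{C_2C_3}/\pi_0$ and $\Phi=e^{-T}(C_4+e^F)$. Put $\Delta=\sup_{O^d}(V-\Phi)\le1$, and suppose $\Delta>0$.

- If $F(a)\ge T$, then $V(a)-\Phi(a)\le0$.
- In Case 1, (5) gives $V(a)-\Phi(a)\le\Delta-e^{-T}\epsilon$.
- In Case 2, we have $(1-\pi_0)\Phi(a')\le e^{-T}C_4\le\Phi(a)$. So (7) gives $V(a)-\Phi(a)\le(1-\pi_0)\Delta$.

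Together these contradict the definition of $\Delta$. Hence $V\le\Phi\le(C_4+1)e^{F-T}$. Finally, $F(b)=\gamma S(b)$ on $J^d$. ∎

### B.3 Proof of Proposition 1

**Lemma 2.** *Take a tree with root $Y_0$ and leaves $Y_k$ of weights $\pi_k$, and let $\varepsilon\in(0,1)$. There is a smooth field $Y=(A,m):\mathbb T^d\to\mathcal K$ with mean $Y_0$ and $\sum_j\partial_j^2A_j=0$. There are also disjoint open sets $U_k$ with $|U_k|\ge(1-\varepsilon)\pi_k$ and $Y=Y_k$ on $U_k$.*

*Proof.* Start from the constant field $Y_0$ and the set $(0,1)^d$. Since the tree is finite, it suffices to carry out one split $\bar Y=\pi Y'+(1-\pi)Y''$ inside an open set $U$ on which $Y=\bar Y$, losing an arbitrarily small fraction of volume.

Write $Y'-Y''=(D,\mu)$, and choose $i$ with $D_i=0$. Consider the 1-periodic step function equal to $1-\pi$ on a fraction $\pi$ of its period and to $-\pi$ elsewhere. Mollify it slightly to obtain $h:\mathbb R\to[-\pi,1-\pi]$. Since $h$ has mean zero, $h=\Psi''$ for a smooth periodic $\Psi$.

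Take $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, equal to $1$ on an open set $U'$ of nearly full volume in $U$. Put $\phi=n^{-2}\chi(x)\Psi(nx_i)$, and make the additions
$$A_j\mathrel{+}=D_j\partial_i^2\phi\quad(j\ne i),\qquad A_i\mathrel{+}=-\sum_{j\ne i}D_j\partial_j^2\phi,\qquad m\mathrel{+}=\mu\,\partial_i^2\phi .$$
They are supported in $U$, have mean zero, and leave $\sum_j\partial_j^2A_j$ unchanged.

On $U$, the new field is $\bar Y+\chi(x)h(nx_i)(Y'-Y'')+O(1/n)$. It is within $O(1/n)$ of the compact segment $[Y'',Y']\subset\mathcal K$, so it lies in $\mathcal K$ for large $n$. On $U'$ the error term vanishes. There the field equals $Y'$ where $h=1-\pi$ and $Y''$ where $h=-\pi$. For large $n$, the interiors of these two sets have volumes as close as we like to $\pi|U|$ and $(1-\pi)|U|$. ∎

We now prove the proposition. Let $b^\pm$ be $b$ with its first coordinate replaced by the two endpoints of $J$. Since $d\ge2$, we can split $(b,1)$ into $(b^\pm,1)$. If $b_1$ is already an endpoint, omit this split.

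We have $S(b^\pm)\le S(b)+\rho$. By Lemma 1, we can attach subtrees so that the inexact leaves have total weight at most
$$\varepsilon_0=C'\exp(\gamma S(b)-\gamma^2\rho d),\qquad C'=C'(\rho,\gamma).$$
Let $\zeta>0$ be the smaller distance from $1$ to an endpoint of $J$. In each subtree, the weighted mean of $A_1-m$ is $b_1^\pm-1$. Exact leaves contribute zero to this mean, and $|A_1-m|\le\Lambda m$ on $\mathcal K$. So in each subtree, and hence in the whole tree,
$$\sum_{k\text{ inexact}}\pi_km_k\ge\zeta/\Lambda .$$

Apply Lemma 2 with $\varepsilon=\min(\varepsilon_0,1/2)$, and put $\alpha=A/m$. Let $E$ be the complement of the sets $U_k$ belonging to exact leaves. Then $|E|\le2\varepsilon_0$, and $\alpha=\mathbf 1$ outside $E$.

The union $U_*\subset E$ of the remaining $U_k$ satisfies $\int_{U_*}m\ge\zeta/(2\Lambda)$. Choose $\chi\in C_c^\infty(U_*)$ with $0\le\chi\le1$ and $\int\chi m\ge\zeta/(4\Lambda)$. Then $g=\chi/\int\chi m$ is at most $4\Lambda/\zeta$ and has the required properties. ∎

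### B.4 Proof of Theorem 2

Define the models by (3), and let $E_n=\{x:nx\bmod\mathbb Z^d\in E\}$. Regularity, $\rho$-accuracy and agreement follow directly from Proposition 1.

**Rarity.** Fix $h\in(0,1)$. If $Z\sim\mathcal N(y,hI)$, the density of $nZ\bmod\mathbb Z^d$ tends to $1$ uniformly, and uniformly in $y$.

Let $X$ be the target process and $t'=(t-h)_+$. The law of $X_{t'}+W_t-W_{t'}$ is a mixture of such Gaussians. For $t<h$ this uses the Gaussian prior. By Girsanov's theorem and Pinsker's inequality, this law is within total variation distance
$$\Big(\tfrac14\int_{t'}^t\mathbb E|u_r(X_r)|^2dr\Big)^{1/2}=O(\sqrt h)$$
of $p_t$, uniformly in $t$. Letting $n\to\infty$ and then $h\to0$ gives $\limsup_n\sup_tp_t(E_n)\le|E|$. Rarity follows after doubling $C$ and discarding finitely many $n$.

**Averaging.** Let $X^n$ solve the $n$-th model, with generator $\mathcal L^n_t$. Let $\Theta$ be smooth and periodic with $\int\Theta m=0$, and let $f\in C_c^\infty([0,1]\times\mathbb R^d)$. We claim that for $t_1<t_2$,
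$$\mathbb E\Big|\int_{t_1}^{t_2}\Theta(nX^n_t)f(t,X^n_t)\,dt\Big|\longrightarrow0.\tag{8}$$

The elliptic operator $P=\frac12\sum_i\alpha_i\partial_i^2$ on $\mathbb T^d$ has index zero. By the maximum principle, its kernel consists of the constants. The kernel of its adjoint is therefore spanned by $m$, so $Pv=\Theta$ has a smooth periodic solution.

Put $f_n(t,x)=n^{-2}v(nx)f(t,x)$. The drifts $u^n$ are uniformly bounded on the support of $f$. Hence, uniformly in $(t,x)$,
$$f_n=O(n^{-2}),\qquad\nabla f_n=O(n^{-1}),\qquad(\partial_t+\mathcal L^n_t)f_n=\Theta(nx)f+O(n^{-1}).$$
Itô's formula for $f_n(t,X_t^n)$ now gives (8).

**Identification of the limit.** The $a^n$ are uniformly bounded, and the $u^n$ satisfy a common linear growth bound. So the path laws are tight and have uniformly bounded fourth moments. Let $\tilde{\mathcal L}_t$ be the generator of $(\tilde u,b)$. For $\varphi\in C_c^\infty(\mathbb R^d)$,
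$$(\mathcal L^n_t-\tilde{\mathcal L}_t)\varphi=(g(nx)-1)\,(\tilde u_t-u_t)\cdot\nabla\varphi+\tfrac12\sum_i(\alpha_i(nx)-b_i)\,\partial_i^2\varphi .$$
By Proposition 1, (8) applies to every term. Each subsequential limit therefore solves the martingale problem for $\tilde{\mathcal L}_t$, whose solution is unique. The moment bound upgrades convergence of the final marginals to $W_2$. ∎

### B.5 Proofs of Corollaries 2 and 3

The models of Theorem 2 satisfy
$$L_{\rm gm}\le\big(\Lambda^2d+C^2\sup|\tilde u-u|^2\big)\sup_tp_t(E_n).\tag{9}$$

For Corollary 2, take $b=\mathbf 1$ and $\tilde u=u^{\tilde\nu}$. Then $|\tilde u-u^\nu|^2\le4d\sup_t(1-tk_t)^2$. Apply (9) and take $n$ large.

For Corollary 3, Corollary 1 gives $\varepsilon_d\ge\lambda e^{-1/2-\rho d}$. In the other direction, fix $\gamma$, and take $\tilde u=0$ and $b=(1+d^{-1/4})\mathbf 1$. For large $d$ we have $b\in J^d$ and $S(b)\le\sqrt d$. The models (3) are driftless, and their outputs converge to $\mathcal N(0,(2+d^{-1/4})I)$.

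This limit has $W_2$ distance $\sqrt d\,\big(\sqrt{2+d^{-1/4}}-\sqrt2\big)\to\infty$ from $p_1$. The two means of $|x|^2$ differ by $d^{3/4}$, while the standard deviations are $O(\sqrt d)$. So a ball separates the two laws with error tending to zero. Choosing $n=n(d)$ large gives models with $W_2\to\infty$, $\mathrm{TV}\to1$ and
$$\sup_tp_t(E_n)\le Ce^{\sqrt d-\gamma^2\rho d}.$$
Use (9), and let $\gamma\uparrow1$ sufficiently slowly with $d$. This gives the stated rate.

Finally, given $c<1$, fix $\gamma$ with $\gamma^2>c$. For these models,
$$\log\mathbb E_{p_t}e^{cS(a)}\le e^{c\rho d}\,p_t(E_n),$$
which is exponentially small uniformly in $t$, while $W_2\to\infty$. ∎

### B.6 Proof of Theorem 3

**Part (a).** By the chain rule, the KL divergence from the target chain to the model chain is $\frac12\sum_k\mathbb E_{p_{k/N}}S(a_k^{-1})$. By (1), this is at most $NL^N_{\rm gm}/(2\lambda)$. Data processing and Pinsker's inequality give the claim.

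**Part (b): the model.** Define
$$y_i(x)=\sin(\sqrt Nx_i),\qquad Z(x)=d^{-1/2}\sum_iy_i(x),$$
$$z_0=\sqrt{2\log(8/\eta)},\qquad z_*=\frac{\sqrt R}{108},\qquad z_k=\min(2^kz_0,z_*),\qquad\beta_k=\frac{54z_{k+1}}{\sqrt d}\le\frac\delta2 .$$
Take $c=1/(16\cdot108^2)$, so that $N\le e^{z_*^2/16}$. Take $C_\eta$ large enough that $z_*\ge z_0$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Put $\chi_0=1$, and $\chi_k(x)=\chi(Z(x)/z_k)$ for $k\ge1$. The diagonal entries of the model are
$$a_{k,i}(x)=1+\beta_k\chi_k(x)\big(1-y_i(x)\big)\in[1,1+\delta].$$

**The loss.** Under any $p_t$, the $y_i$ are independent, centered and bounded by $1$. Hoeffding's inequality gives $p_t(\chi_k\ne0)\le e^{-z_k^2/8}$ for $k\ge1$. Also $\|a_k-I\|_F^2\le4\beta_k^2d\le216^2z_k^2$. Using $z^2e^{-z^2/16}\le6$ and $z_0\ge1$,
$$NL^N_{\rm gm}\le216^2\Big(z_0^2+6\sum_{k\ge1}e^{-4^k/16}+6Ne^{-z_*^2/16}\Big)\le216^2(z_0^2+18).$$

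**The bias persists.** Write $y_i=y_i(X_k)$ and $y_i'=y_i(X_{k+1})$. Given $X_k$, the $y_i'$ are independent, and the Gaussian characteristic function gives
$$\mathbb E[y_i'\mid X_k]=y_ie^{-a_{k,i}/2}\le e^{-1/2},\qquad\mathbb E[y_i'^2\mid X_k]\ge\tfrac12(1-e^{-2}).\tag{10}$$
The same two bounds hold for the coordinates of $X_0$. Call $x$ *spread* if $\sum_iy_i(x)^2\ge d/3$ and $\sum_iy_i(x)\le3d/4$. By Hoeffding's inequality, each $X_k$ is spread except with probability at most $2e^{-d/100}$.

Let $\mathcal G_0$ be the event that $X_0$ is spread and $Z(X_0)\ge-z_0$. For $k\ge1$, let $\mathcal G_k$ be the event that $X_k$ is spread and $Z(X_k)\ge z_k$. On $\mathcal G_k$ we have $\chi_k(X_k)=1$.

For $|y|\le1$ and $0\le\beta\le\frac12$, we have $ye^{\beta y/2}\ge y+\beta y^2/3$. So on $\mathcal G_k$, (10) gives
$$\mathbb E[Z(X_{k+1})\mid X_k]\ge e^{-(1+\beta_k)/2}\Big(Z(X_k)+\frac{\beta_k\sqrt d}9\Big)\ge e^{-3/4}(6z_{k+1}-z_0)\ge2z_{k+1}.$$
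By Hoeffding's inequality, $Z(X_{k+1})<z_{k+1}$ then has conditional probability at most $e^{-z_{k+1}^2/2}$. Likewise $\mathbb P(Z(X_0)<-z_0)\le e^{-z_0^2/2}$. Hence $\mathcal G=\bigcap_{k<N}\mathcal G_k$ fails with probability at most
$$\sum_{k\ge0}(\eta/8)^{4^k}+Ne^{-z_*^2/2}+2Ne^{-d/100}.$$
The sum is at most $\eta/4$. Since $d\ge R$ and $N\le e^{cR}$, the other two terms total at most $\eta/4$ once $C_\eta$ is large.

**The output.** At least $N/2$ indices $k<N$ satisfy $k+1\ge N/2$. For these, $2^{k+1}\ge\sqrt R\ge z_*$, so $\beta_k=\delta/2$. On $\mathcal G$ they have $\operatorname{tr}a_k(X_k)\ge d+\delta d/8$, and all other indices have trace at least $d$. Therefore, on $\mathcal G$,
$$\frac1N\sum_{k<N}\operatorname{tr}a_k(X_k)\ge d+\frac{\delta d}{16}.$$

Let $M=|X_N|^2-d-\frac1N\sum_k\operatorname{tr}a_k(X_k)$. It is the sum of $|X_0|^2-d$ and the martingale increments
$$2N^{-1/2}\langle X_k,a_k^{1/2}\xi_k\rangle+N^{-1}\big(\xi_k^\top a_k\xi_k-\operatorname{tr}a_k\big).$$
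The two parts of each increment are uncorrelated. Since $a_k\preceq2I$ and $\mathbb E|X_k|^2\le3d$, we get $\mathbb EM^2\le2d+24d+8d=34d$. Under $p_1$, the variable $|x|^2$ has mean $2d$ and variance $8d$.

For $\mathcal B=\{x:|x|^2\ge2d+\delta d/32\}$, Chebyshev's inequality gives
$$q^N(\mathcal B)-p_1(\mathcal B)\ge1-\frac\eta2-\frac{(34+8)\cdot32^2}{R}\ge1-\eta$$
once $C_\eta$ is large. ∎
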